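# Counting with Search Order Invariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Local vertex colouring (Li, Kim and Wang, 2023) passes messages along the tree edges and back edges of a graph search, and requires the result to be independent of how the search breaks ties. We ask what the best possible network of this kind can count. We give an exact answer for every search radius $\delta$ and every linear combination of homomorphism counts, including all subgraph counts. With depth-first search, the countable patterns are those whose blocks all have radius at most $\delta$. With breadth-first search, each block must have a vertex that is within distance $\delta$ of the whole block and also meets all its cycles. These are exactly the patterns that can be counted without looking at the search tree, although invariant breadth-first colourings are not bounded by any level of the Weisfeiler-Lehman hierarchy. We further show that every additional count provided by depth-first search needs a number of layers linear in the size of the graph. Labelling vertices by their depth in the search tree reduces this number to a constant.

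## 1 Introduction

Message-passing neural networks (MPNNs) distinguish no more graphs than the Weisfeiler-Lehman test, 1-WL (Xu et al., 2019). To go further, Li, Kim and Wang (2023) search the $\delta$-neighbourhood of every vertex by breadth-first search (BFS) or depth-first search (DFS), and let the resulting tree edges and back edges guide the messages. Since a search makes arbitrary choices, they require invariance under *search order permutation*. They propose one colouring for each search, called BFC and DFC, and compare them with 1-WL and 3-WL.

This leaves open how much a search tree can contribute under that requirement. A network could use the tree in ways that depend heavily on tie-breaking, as long as the dependence cancels in its output. We therefore ask: **which patterns can be counted by some search-guided network that is correct for every search order?**

Call a vertex of a block *central* if it is within distance $\delta$ of every vertex of the block. Table 1 gives our answer on $n$-vertex graphs.

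**Table 1.** Exact counting power. The last two columns concern subgraph counts.

| Search | Layers | Each block of a pattern needs | Cycles $C_k$ | Cliques $K_k$ |
|---|---|---|---|---|
| BFS | unrestricted | a central vertex meeting all its cycles | $k\le\min(2\delta+1,7)$ | $k\le3$ |
| DFS | $o(n)$ | a central vertex meeting all its cycles | $k\le\min(2\delta+1,7)$ | $k\le3$ |
| DFS | $n+O(1)$ or more | a central vertex | $k\le2\delta+1$ | all |
| DFS with depth labels | $O(1)$ or more | a central vertex | $k\le2\delta+1$ | all |

Our contributions are as follows.

- We define *trace colouring*, which bounds message passing along tree edges and back edges, and we determine its invariant counting power for both searches at every radius.
- We show that BFS trees add no counting power, yet allow invariant separation of graphs that $k$-WL cannot distinguish, for every $k$.
- We prove a gap for DFS: each count needs $O(1)$ layers, needs $\Theta(n)$ layers, or is impossible.
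- We give a depth-labelled network that attains the full DFS counting power in constantly many layers and is exactly invariant.

## 2 Related Work

**Homomorphism counts and colour refinement.** The WL hierarchy is characterised by homomorphism counts from graphs of bounded treewidth (Dvořák, 2010; Dell et al., 2018). Neuen (2024) and Lanzinger and Barceló (2024) determine which subgraph counts and motif parameters each level computes. Closest to our results, Zhang et al. (2024) characterise several GNN families. In particular, subgraph GNNs count exactly the patterns that become forests after deleting one vertex. The positive half of our BFS theorem applies this idea block by block. Their models make no arbitrary choices, and their impossibility results do not cover a network that sees a search tree (see Theorem 4.7).

**Invariance to auxiliary structure.** Soeteman et al. (2026) study GNNs whose output is independent of unique vertex identifiers. With sum aggregation and arbitrary update functions, these express all strongly local queries. Bhaskar et al. (2020) study first-order logic that uses a traversal order invariantly. In both settings, the auxiliary structure tells all vertices apart. Our networks receive only two bits per edge, and the answer depends on which search produced them.

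**GNNs with random orders.** Relational pooling (Murphy et al., 2019) and random search neural networks (Ito et al., 2025) obtain invariance by averaging or in distribution. The latter process sampled DFS sequences. We require correctness for each individual search, and Lemma 4.8 shows that this distinction matters.

**Techniques.** Our counterexamples build on the parity construction of Cai, Fürer and Immerman (1992), whose effect on homomorphism counts is analysed by Roberson (2022). We add vertices that steer a search so that it does not reveal the parity. Isolating a pattern by inclusion–exclusion is standard in counting complexity. Our DFS algorithm uses the classical fact, familiar from tree-depth, that every edge joins an ancestor to a descendant (Nešetřil and Ossona de Mendez, 2012).

## 3 Preliminaries

Graphs are finite, simple and undirected, and $\{\!\{\cdot\}\!\}$ denotes a multiset. Fix $\delta\in\{1,2,\dots\}\cup\{\infty\}$. The *ball* $G_v$ is the subgraph induced by the vertices within distance $\delta$ of $v$, including $v$. For $\delta=\infty$ it is the component of $v$.

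**Graph searching.** BFS processes a queue and appends the undiscovered neighbours of the current vertex in any order. DFS moves to any unvisited neighbour and backtracks when there is none. We write $w\prec u$ if $w$ is discovered before $u$. A *search family* consists of one search of $G_v$ from each root $v$. Ties may be broken differently for different roots.

**Tree and back edges.** An edge through which a vertex is discovered is a *tree edge*, and every other edge of the ball is a *back edge*. For adjacent $u,w$ in $G_v$, the *type* $t_v(u,w)$ records whether $uw$ is a tree edge and whether $w\prec u$.

**Blocks.** A block is a maximal connected subgraph without a cut vertex of its own. It is an isolated vertex, a bridge or a 2-connected graph. Distances between its vertices are the same in the block as in the whole graph. A vertex $z$ of a block $B$ is *central* if $d(z,y)\le\delta$ for all $y\in V(B)$. It is a *feedback vertex* if $B-z$ has no cycle.

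**Motif parameters.** A *motif parameter* is a finite linear combination $f=\sum_F c_F\hom(F,\cdot)$ over non-isomorphic patterns $F$. The coefficients are unique, and $\operatorname{supp}f$ is the set of $F$ with $c_F\ne0$. The number of subgraphs isomorphic to $F$ is a motif parameter. Its support consists exactly of the *quotients* of $F$, the simple graphs obtained by contracting the parts of a partition into independent sets (Curticapean et al., 2017).

## 4 Trace Colouring

This section defines the colouring scheme and states its counting power. All proofs are in Appendix A.

### 4.1 Search-guided Colour Update

Given a search family, we maintain a colour $\lambda^l(u)$ for every vertex and a colour $\lambda_v^l(u)$ for every $u\in G_v$. Initially $\lambda^0$ is constant and $\lambda_v^0(u)=[u=v]$. We then set

$$\lambda_v^{l+1}(u)=\Big(\lambda_v^l(u),\ \lambda^l(u),\ \{\!\{(t_v(u,w),\lambda_v^l(w)):uw\in E(G_v)\}\!\}\Big),\tag{1}$$

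$$\lambda^{l+1}(u)=\Big(\lambda^l(u),\ \{\!\{\lambda_v^{l+1}(u):v\in V(G_u)\}\!\}\Big).\tag{2}$$

We call this scheme *breadth-first trace colouring* (BTC-$\delta$) or *depth-first trace colouring* (DTC-$\delta$), according to the search. It has the same two steps as local vertex colouring, but keeps the messages along all edges together with their types.

BFC reads from the neighbours one step closer to the root, so BTC can simulate it. DFC also reads from non-adjacent vertices, in a set precomputed from the whole tree. Our lower bound on the number of iterations does not cover such preprocessing.

**Search order invariance.** Trace colours depend on the search family. We ask only that the final answer does not.

**Definition 4.1.** A trace colouring *computes* a graph parameter $f$ in $\ell(n)$ iterations if the following holds. Whenever two $n$-vertex graphs $G$ and $H$, with any search families, have the same multiset of colours $\lambda^{\ell(n)}$, we have $f(G)=f(H)$. If no bound is stated, $\ell$ is arbitrary.

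Equivalently, some readout of the colours returns $f(G)$ for every search family.

**Definition 4.2.** Let $\mathcal D_\delta$ be the class of graphs in which every block has a central vertex. Let $\mathcal B_\delta\subseteq\mathcal D_\delta$ be the class in which every block has a central feedback vertex.

For example, $K_4\in\mathcal D_1\setminus\mathcal B_\infty$.

### 4.2 BFS-guided Counting

**Theorem 4.3.** *BTC-$\delta$ computes a motif parameter $f$ if and only if $\operatorname{supp}f\subseteq\mathcal B_\delta$. In that case, a number of iterations depending only on $f$ suffices, and the types $t_v$ can be omitted from (1).*

Thus no invariant use of BFS tree edges and back edges counts anything new. In particular, none counts 4-cliques, whatever the radius and the number of iterations.

### 4.3 DFS-guided Counting

In a DFS tree, a vertex has at most one neighbour at each smaller depth. This lets us replace the edges that close the cycles of a pattern by conditions on single vertices.

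**Lemma 4.4.** *Let $\operatorname{dep}$ be the depth function of a DFS tree of a connected graph $H$. Let $B$ be connected, and let $p:V(B)\to\mathbb N$ give different values to adjacent vertices. Let $B_p$ be a maximum spanning tree of $B$ for the edge weights $\min(p(x),p(y))$. A map $\varphi$ with $\operatorname{dep}\circ\varphi=p$ is a homomorphism $B\to H$ if and only if*

1. *it is a homomorphism $B_p\to H$, and*
2. *for every $xy\in E(B)\setminus E(B_p)$ with $p(x)<p(y)$, the vertex $\varphi(y)$ has a neighbour of depth $p(x)$.*

Message passing can count these maps for each $p$. The individual counts depend on the search, but their sum is $\hom(B,H)$.

**Theorem 4.5.** *DTC-$\delta$ computes a motif parameter $f$ if and only if $\operatorname{supp}f\subseteq\mathcal D_\delta$. In that case $n+O_f(1)$ iterations suffice.*

A ball has diameter at most $2\delta$, and different searches exchange colours in every iteration. One might therefore expect far fewer iterations to suffice. The next theorem rules this out for every count on which DFS improves on BFS.

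**Theorem 4.6.** *DTC-$\delta$ computes a motif parameter $f$ in $o(n)$ iterations if and only if $\operatorname{supp}f\subseteq\mathcal B_\delta$.*

### 4.4 Expressivity Analysis

**Comparison with $k$-WL.** Li et al. bound BFC by 3-WL. No such bound holds for invariant BFS colourings in general, so Theorem 4.3 cannot be obtained by simulating them with a WL test.

**Theorem 4.7.** *For every $k$ and $\delta$, BTC-$\delta$ computes in four iterations a graph parameter that separates two graphs indistinguishable by $k$-WL.*

**Comparison with averaging.** BFS traces do contain information about 4-cliques, which becomes usable if correctness is required only on average.

**Lemma 4.8.** *If ties are broken uniformly at random, some readout of BTC-$1$ after three iterations has expectation equal to the number of 4-cliques.*

**Expressivity hierarchy.** For finite $\delta$ we have $C_{2\delta+2}\in\mathcal B_{\delta+1}\setminus\mathcal D_\delta$. Hence the counting power of both searches increases strictly with the radius, and $\mathcal D_\infty$ contains every graph. For cycles counted as subgraphs, however, BFS stops improving at radius three.

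**Corollary 4.9.** *BTC-$\delta$ computes the number of $k$-cycles if and only if $k\le\min(2\delta+1,7)$, and the number of $k$-cliques if and only if $k\le3$. DTC-$\delta$ computes the number of $k$-cycles if and only if $k\le2\delta+1$, and computes the number of $k$-cliques for all $k$.*

## 5 Depth-labelled Graph Neural Network

The networks corresponding to (1) and (2) have layers

$$h_{u\leftarrow v}^{(l+1)}=\Phi_l\Big(h_{u\leftarrow v}^{(l)},\,h_u^{(l)},\sum_{w:\,uw\in E(G_v)}\Psi_l\big(t_v(u,w),h_{w\leftarrow v}^{(l)}\big)\Big),\qquad h_u^{(l+1)}=\Theta_l\Big(h_u^{(l)},\sum_{v\in V(G_u)}h_{u\leftarrow v}^{(l+1)}\Big).$$

When only the root is marked initially, their features are functions of the trace colours. Our impossibility results then hold for every width and all update maps, including discontinuous maps that depend on $n$.

We call a DFS-guided network *depth-labelled* if $h^{(0)}_{u\leftarrow v}$ also contains a one-hot encoding of the depth of $u$ in the tree rooted at $v$.

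**Theorem 5.1.** *Let $\operatorname{supp}f\subseteq\mathcal D_\delta$, and let every block of every pattern in the support have at most $b$ vertices. For every $s$ there is a depth-labelled network with $O_f(1)$ layers, polynomial update maps and width $O_f(s^b)$ that outputs exactly $f(G)$ for every graph and DFS family whose depths are less than $s$. No other motif parameter is computed on all graphs by depth-labelled networks.*

**Choice of $\delta$.** The smallest sufficient search radius is the largest radius of a block in the support, or $1$ if that is larger. For connected $G$ and $F$, we can also dispense with balls and apply Lemma 4.4 to $F$ itself. An ordinary MPNN with $|V(F)|$ layers then computes $\hom(F,G)$ from the depth labels of a single, arbitrary DFS.

**Complexity.** The labels are produced by the searches at no additional asymptotic cost. One can always take $s=n$. For finite $\delta$ and maximum degree $\Delta$, one can take $s=1+\Delta+\dots+\Delta^\delta$. Accordingly, our counterexamples for Theorem 4.6 have unbounded degree.

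## 6 Conclusion

We have determined the counting power of search order invariant message passing. BFS trees contribute nothing to it. DFS trees extend it to all patterns whose blocks have radius at most $\delta$, at the cost of linearly many layers or of depth labels. Our classification concerns motif parameters. The full distinguishing power of invariant BFS colourings and the exact counting power of averaged BFS colourings remain open.

## A Proofs

### A.1 Counting Algorithms

**Proof of Lemma 4.4.** Both conditions are clearly necessary.

For sufficiency, recall that every edge of $H$ joins an ancestor to a descendant. An edge leaving the subtree of a vertex $w$ therefore ends at a vertex of depth less than $\operatorname{dep}(w)$. Hence a walk from $w$ whose vertices all have depth at least $\operatorname{dep}(w)$ stays in that subtree.

Let $xy\in E(B)\setminus E(B_p)$ with $p(x)<p(y)$. By maximality of $B_p$, every edge on its $x$–$y$ path has weight at least $p(x)$. By condition 1, the image of this path is a walk from $\varphi(x)$ whose vertices have depth at least $p(x)$. So $\varphi(x)$ is the unique ancestor of $\varphi(y)$ at depth $p(x)$. The neighbour given by condition 2 is also an ancestor at that depth, and thus equals $\varphi(x)$. ∎

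**Proof of sufficiency in Theorems 4.3, 4.5 and 4.6.** Fix $n$. A vertex function $g(u)$, or a pair function $g(v,u)$ with $u\in G_v$, is *known at time $l$* if it is a function of $\lambda^l(u)$, or of $\lambda^l_v(u)$, respectively. The same function must work for all $n$-vertex graphs and search families.

Known functions stay known and are closed under sums and products. The function $[u=v]$ is known at time $0$. By (1) and (2), each of the following operations takes at most one iteration and does not use types:

- regarding a vertex function $g(u)$ as a pair function;
- summing $g(v,w)$ over the neighbours $w$ of $u$ in $G_v$;
- summing $g(v,u)$ over $v\in V(G_u)$.

Let $T$ be a tree rooted at $c$, with a known pair function $g_y$ for each vertex $y$. Then

$$\sum_{\varphi:T\to G_v,\ \varphi(c)=u}\ \prod_{y\in V(T)} g_y(v,\varphi(y)),\tag{3}$$

where $\varphi$ ranges over homomorphisms, is known at most $|V(T)|$ iterations later. Indeed, it equals $g_c(v,u)$ times the product, over the children of $c$, of the neighbour sums of the corresponding expressions for their subtrees.

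For connected $F$ in the relevant class and $c\in V(F)$, let $\hom(F,c;u)$ count the homomorphisms that send $c$ to $u$. We show by induction on $|E(F)|$ that this function is known. If $F$ has no edges, it is $1$.

Otherwise, take a block $B$ containing $c$ and a central vertex $z$ of $B$. Deleting $E(B)$ leaves one component $F_y$ for each $y\in V(B)$, and $\omega_y(u)=\hom(F_y,y;u)$ is known by induction. Every homomorphism from $B$ that sends $z$ to $v$ has its image in $G_v$. Hence

$$\hom(F,c;u)=\sum_{v\in V(G_u)}\ \sum_{\substack{\varphi:B\to G_v\\ \varphi(z)=v,\ \varphi(c)=u}}\ \prod_{y\in V(B)}\omega_y(\varphi(y)).\tag{4}$$

It remains to show that the inner sum is a known pair function.

- **The class $\mathcal B_\delta$.** Choose $z$ to be a central feedback vertex. Splitting $z$ into one leaf for each incident edge turns $B$ into a tree. Give every copy of $z$ the weight $g(v,w)=[w=v]$. Give one copy the additional factor $\omega_z$, and use it as the root if $c=z$. Give every other $y$ the weight $\omega_y$. The inner sum is then of the form (3).
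- **The class $\mathcal D_\delta$, with DFS.** The types identify the parent of each vertex, so depths are known at time $n$. One iteration later, so are the depths of the neighbours of each vertex. Split the inner sum according to $p=\operatorname{dep}\circ\varphi$. Adjacent vertices have different depths, so Lemma 4.4 applies. It writes each part in the form (3) with $T=B_p$, where the weights include the depth conditions and the condition $\varphi(z)=v$.

Depths are computed only once. The total time is therefore $O_F(1)$ in the first case and $n+O_F(1)$ in the second. Finally, sum over $u$, multiply over the components of a pattern, and take the linear combination defining $f$. ∎

**Proof of Theorem 5.1.** Given one-hot depths, the preceding algorithm takes $O_f(1)$ iterations and uses only sums and products. In particular, for $i<\operatorname{dep}(u)$, the indicator that $u$ has a neighbour of depth $i$ equals the number of such neighbours. Each block needs $O_f(1)$ channels for each of its at most $s^b$ maps $p$.

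Conversely, depths are known to DTC-$\delta$ at time $n$. The layer-$l$ features of any depth-labelled network are thus known at time $n+l$. The last assertion follows from the necessity part of Theorem 4.5, proved below. ∎

### A.2 Graphs That Hide a Parity from the Search

Let $X$ be a graph with a 2-connected block $B$, and let $L\ge2$. Let $\Gamma$ be the cycle space of $B$, that is, the group of vectors $\gamma\in\mathbb F_2^{E(B)}$ with $\sum_{e\ni x}\gamma(e)=0$ for every $x\in V(B)$. We identify edges and cycles with their indicator vectors.

For $\tau\in\mathbb F_2^{E(B)}$, define a graph $G^\tau$ on the vertex set

$$V(X)\times\{-L,\dots,L\}\times\Gamma.$$

The vertex $(x,j,\gamma)$ lies *over* $x$ and has *label* $(x,j)$. Labels are used only in the proof and are not given to the colouring. The vertices over $x$ form a *fibre*. A vertex is *core* if $j=0$ and *auxiliary* otherwise.

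For each $xy\in E(X)$, join every vertex over $x$ to every vertex over $y$, with one exception. If $xy\in E(B)$, the core vertices $(x,0,\gamma)$ and $(y,0,\gamma')$ are joined only when

$$\gamma(xy)+\gamma'(xy)=\tau(xy).\tag{5}$$

The *plain* variant has no further edges. The *threaded* variant also has the following edges in each fibre, for all $\gamma,\gamma'\in\Gamma$:

- a *thread* $(x,-L,\gamma),(x,-L+1,\gamma),\dots,(x,L,\gamma)$, which is a path;
- a *bypass* between $(x,-1,\gamma)$ and $(x,1,\gamma)$;
- a *link* between $(x,L,\gamma)$ and $(x,-L,\gamma')$.

**Lemma A.1.** *In both variants, each translation $(x,j,\gamma)\mapsto(x,j,\gamma+\alpha)$ with $\alpha\in\Gamma$ is an automorphism of $G^\tau$. For any $e,e'\in E(B)$, there is a label-preserving isomorphism $G^e\to G^{e'}$.*

*Proof.* Translations preserve (5) and the edges inside fibres. If distinct edges $e,e'$ share a vertex $x$, then 2-connectivity gives a cycle $\alpha$ containing both. Adding $\alpha$ only in the fibre over $x$ changes $\tau$ on exactly $e$ and $e'$. The general case follows because $B$ is connected. ∎

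We write $G^1$ for $G^{e}$ with one fixed edge $e$.

**Distances.** Let $v$ lie over $x_0$. Every edge stays in a fibre or lies over an edge of $X$, and an auxiliary vertex is adjacent to everything in the adjacent fibres. This gives the following description of distances from $v$.

- A vertex $u$ over $x\ne x_0$ has distance $d_X(x_0,x)$, unless the pair $uv$ is omitted by (5).
- If $uv$ is omitted, the distance is $2$ when the variant is threaded or $x_0$ and $x$ have a common neighbour. Otherwise it is $3$.
- Distances to vertices over $x_0$ do not depend on $\tau$. Either they are all at most $2$, or no edge leaves that fibre.

We consider three settings, each with an iteration bound $\ell$.

| Setting | Search | Variant | Assumption on $B$ | $\ell$ |
|---|---|---|---|---|
| (a) | BFS | plain | no central feedback vertex | $\infty$ |
| (b) | DFS | threaded | no central feedback vertex | $L$ |
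| (c) | DFS | plain | no central vertex | $\infty$ |

**Lemma A.2.** *In each setting, for every vertex $v$ there are an edge $e\in E(B)$ and searches from $v$ in $G^0$ and $G^e$ with the following property. The two balls have the same vertex set. If (1) is run in both with the same input colours $\lambda^0,\lambda^1,\dots$, each depending only on labels, then $\lambda_v^l(u)$ agrees in the two balls for all $u$ and all finite $l\le\ell$.*

*Proof.* Let $v$ lie over $x_0$.

**Case 1: some $y\in V(B)$ has $d_X(x_0,y)>\delta$.** Choose $e$ incident with $y$. Neither ball meets the fibre over $y$, so the balls are identical and we use identical searches.

This case always applies in setting (c). Indeed, either $x_0$ cannot reach $B$, or all paths from $x_0$ first meet $B$ at the same vertex, and that vertex is not central. It also applies in (a) and (b) if $x_0$ is a feedback vertex of $B$.

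**Case 2: the setting is (a) or (b), and some cycle $C$ of $B$ avoids $x_0$.** This covers all remaining possibilities. Choose $e\in E(C)$. On the vertices over $V(C)$, define the involution

$$\sigma(x,j,\gamma)=(x,j,\gamma+C).$$

No edge of $C$ meets $x_0$, so the neighbourhood of $v$ is the same in both graphs and is preserved by $\sigma$. By the description of distances, the same holds for the vertex set of the ball. From now on we consider only vertices of the ball.

Call a vertex over $V(C)$ *inner* if it is core in setting (a), or has $|j|<L$ in setting (b). We construct searches with these properties:

- **(P1)** They have the same visiting order and the same tree. No tree edge joins two core vertices over $V(C)$.
- **(P2)** If $u$ is inner and $w$ is in another fibre, then $w\prec u$ if and only if $w\prec\sigma u$. Also, $uw$ is a tree edge if and only if $(\sigma u)w$ is.
- **(P3)** If $u$ is inner, then $\sigma$ maps the edges at $u$ inside its fibre to those at $\sigma u$, preserving types.

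*The BFS in setting (a).* Break ties by a fixed order in which all auxiliary vertices come first and the core vertices of each fibre are consecutive.

Let $w\ne v$ be core, and let $a$ be an auxiliary vertex in its fibre. The parent of $w$ is adjacent to $a$, so $a$ lies in the ball and is discovered before $w$. Every neighbour of $w$ is a neighbour of $a$. Thus $w$ has no children.

Only the root and the auxiliary vertices therefore discover anything. Their neighbourhoods agree in both graphs, which proves (P1). They are adjacent to an inner vertex $u$ exactly when they are adjacent to $\sigma u$. Hence $u$ and $\sigma u$ have the same parent, and only core vertices of their own fibre are visited between them. This proves (P2), and (P3) is vacuous.

*The DFS in setting (b).* A fibre over $x\ne x_0$ that meets the ball has all its auxiliary vertices in the ball. Its part of the ball therefore has a spanning path, which we call its *run*. The run follows the threads one after another, each from $-L$ to $L$, and uses a bypass exactly when the core vertex of that thread is outside the ball. Search by the first applicable rule:

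1. Move to the successor of the current vertex in its run, if there is one and it is unvisited.
2. Move to the first unvisited neighbour, in a fixed order, that lies over $x_0$ or starts a run.
3. Backtrack.

Each run is entered at its start and visited without interruption. So whenever rule 1 does not apply, each run is wholly visited or wholly unvisited. If the current vertex then has an unvisited neighbour in a run, that run lies in an adjacent fibre. Its start is auxiliary, so rule 2 applies. The procedure thus backtracks only when no unvisited neighbour remains, and it is a valid DFS.

The rules never inspect a pair of core vertices over $e$, so they act identically in both graphs. The last vertex of a run is auxiliary. When the search backtracks from it, all adjacent fibres have been visited, and the earlier vertices of the run receive no further children. Consequently, every edge from an inner vertex to another fibre is a back edge. Since runs are visited consecutively, (P1) and (P2) follow.

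The types of thread and bypass edges depend only on their positions and on whether the core vertex of the thread is in the ball. This proves (P3).

*The colours.* Call a vertex *$l$-inner* if it is inner and, in setting (b), also has $|j|<L-l$. We prove by induction on $l\le\ell$ that

- **(i)** $\lambda_v^l(u)$ agrees in $G^0$ and $G^e$ for every $u$;
- **(ii)** $\lambda_v^l(u)=\lambda_v^l(\sigma u)$ in $G^0$ for every $l$-inner $u$.

Both hold for $l=0$, since $v$ is not over $V(C)$. Suppose they hold for some $l<\ell$. Then all core vertices over $V(C)$ are $l$-inner.

For (i), the typed neighbourhood of $u$ differs between the graphs only if $u$ is core over an endpoint of $e$. In that case, by (5), each core neighbour $w$ over the other endpoint is replaced by $\sigma w$. Both edges are back edges by (P1), and they have the same direction by (P2). The colours of $w$ and $\sigma w$ agree by (i) and (ii). So (1) gives the same result.

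For (ii), let $u$ be $(l+1)$-inner and lie over $x$. Match the neighbours $w$ of $u$ in $G^0$ with those of $\sigma u$ as follows.

- If $w$ is in the same fibre, match it with $\sigma w$. Here $w$ is $l$-inner, and types agree by (P3).
- If $u$ and $w$ are core and $w$ lies over $y$ with $xy\in E(C)$, match it with $\sigma w$. Adjacency is preserved by (5). Types agree by (P1) and two applications of (P2).
- Match every other $w$ with itself. It is adjacent to $\sigma u$ because (5) either does not apply or involves a coordinate outside $C$. Types agree by (P2).

This bijection preserves types, and it preserves colours by (ii). The first two entries of (1) also agree for $u$ and $\sigma u$, by (ii) and because they have the same label. This completes the induction. ∎

Equation (2) could still leak information between roots. We prevent this by choosing the searches symmetrically.

**Lemma A.3.** *In each setting, $G^0$ and $G^1$ have search families whose multisets of colours $\lambda^l$ agree for every finite $l\le\ell$.*

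*Proof.* For each label $a$, take one vertex with that label and apply Lemma A.2. Transport the search in $G^e$ to $G^1$ by Lemma A.1. In each graph we now have one search from one root of label $a$. Assign its translates to the other roots of label $a$.

Translations act freely and transitively on the vertices of each label. We have therefore defined exactly one search for each root, and both families are preserved by translations. In each graph, $\lambda^l(u)$ thus depends only on the label of $u$.

Let $v$ be the chosen root of label $a$, and let $u$ have label $b$. Translating each pair $(v',u)$ so that its root becomes $v$ gives

$$\{\!\{\lambda_{v'}^{l+1}(u):v'\in V(G_u)\text{ has label }a\}\!\}=\{\!\{\lambda_v^{l+1}(u'):u'\in V(G_v)\text{ has label }b\}\!\}.$$

Suppose that $l<\ell$ and that $\lambda^0,\dots,\lambda^l$ agree between the graphs on every label. By Lemma A.2, and since the transport preserves labels, the right-hand side is the same in both graphs. Taking the union over $a$ in (2) shows that $\lambda^{l+1}$ agrees on label $b$. The lemma follows by induction. ∎

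### A.3 Isolating a Pattern

**Proof of necessity in Theorems 4.3, 4.5 and 4.6.** Use setting (a) for Theorem 4.3, setting (b) for Theorem 4.6, and setting (c) for Theorem 4.5. Call a pattern *good* if it belongs to the class in the respective theorem, and *bad* otherwise. Suppose $\operatorname{supp}f$ contains a bad pattern.

An isolated vertex multiplies a homomorphism count by $n=|V(G)|$ and does not affect whether the pattern is good. So we can write

$$f(G)=f_{\rm good}(G)+\sum_{F'\in\mathcal S}q_{F'}(n)\hom(F',G).$$

Here $f_{\rm good}$ is supported on good patterns, $\mathcal S$ is a non-empty set of non-isomorphic bad patterns without isolated vertices, and each $q_{F'}$ is a non-zero polynomial.

Choose $F\in\mathcal S$ with the most edges and, subject to that, the most vertices. Let $B$ be a block witnessing that $F$ is bad. Since $\delta\ge1$, it is 2-connected. For $D\subseteq E(F)\setminus E(B)$, let $G_D^0$ and $G_D^1$ be the graphs of Section A.2 for the spanning subgraph $X=F-D$, in which $B$ is still a block. All these graphs have the same vertex set, of size

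$$n=|V(F)|\,|\Gamma|\,(2L+1).$$

For $F'\in\mathcal S$, put

$$R(F')=\sum_D(-1)^{|D|}\big(\hom(F',G_D^0)-\hom(F',G_D^1)\big).$$

We claim that $R(F)>0$ and that $R(F')=0$ for $F'\ne F$.

The *shape* of a map from $V(F')$ records the label of each image. Its first coordinate is a map $\pi:V(F')\to V(F)$. By inclusion–exclusion, $\sum_D(-1)^{|D|}\hom(F',G_D^i)$ counts the homomorphisms into $G_\emptyset^i$ that place an edge over every edge of $E(F)\setminus E(B)$. This condition depends only on the shape.

Consider such a shape. Suppose that, for some $e\in E(B)$, it places no edge between core vertices over $e$. Then $G_\emptyset^0$ and $G_\emptyset^e$ admit the same homomorphisms of this shape. By Lemma A.1, the shape contributes zero to $R(F')$.

For every remaining shape, $\pi$ covers all edges of $F$. Since $|E(F')|\le|E(F)|$, it is bijective on edges. It is surjective on vertices because $F$ has no isolated vertex. By the choice of $F$, it is then bijective on vertices as well. Hence $F'=F$, the map $\pi$ is an automorphism, and the shape uses exactly one vertex over each $x\in V(B)$, which is core.

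This shape admits a homomorphism into $G_\emptyset^0$, obtained by setting all third coordinates to zero. It admits none into $G_\emptyset^1$. Indeed, if the vertex over $x\in V(B)$ is $(x,0,\gamma_x)$, then summing (5) over $E(B)$ would give

$$1=\sum_{x\in V(B)}\ \sum_{e\in E(B),\,e\ni x}\gamma_x(e)=0.$$

At least one such shape exists, namely $x\mapsto(x,0)$. This proves the claim.

By Lemma A.3 and the sufficiency results, $f_{\rm good}(G_D^0)=f_{\rm good}(G_D^1)$ for every $D$ and all sufficiently large $L$. For all sufficiently large $L$ we therefore have

$$\sum_D(-1)^{|D|}\big(f(G_D^0)-f(G_D^1)\big)=q_F(n)R(F)\ne0.$$

So $f(G_D^0)\ne f(G_D^1)$ for some $D$, while Lemma A.3 gives these graphs the same colours through iteration $\ell$.

In settings (a) and (c), this excludes every number of iterations. In setting (b), it excludes $L\ge n/(3|V(F)||\Gamma|)$ iterations for infinitely many $n$, and hence every bound that is $o(n)$. ∎

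### A.4 Expressivity Results

**Proof of Theorem 4.7.** We may assume $k\ge3$. Cai, Fürer and Immerman (1992) construct non-isomorphic vertex-coloured cubic graphs $Y,Y'$ that $k$-WL does not distinguish, and whose colour classes are independent sets of size at most four. In both graphs, add new vertices to the $i$-th class until it has size $4i$, and make it a clique. Add a vertex $a$ adjacent to all others and forget the colours. Call the resulting graphs $Z$ and $Z'$.

The vertex $a$ is the unique universal vertex. In class $i$, new vertices have degree $4i$ and original vertices have degree $4i+3$. An isomorphism $Z\to Z'$ would thus restrict to a colour-preserving isomorphism $Y\to Y'$, so $Z\not\simeq Z'$. Duplicator's winning strategy in the bijective pebble game characterising $k$-WL (Hella, 1996) extends by the identity on new vertices. So $k$-WL does not distinguish $Z$ from $Z'$.

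Consider any search of $Z$ from $a$, whose ball is the whole graph. For $u\ne a$, the colour $\lambda_a^1(u)$ determines the degree and hence the class of $u$. The colour $\lambda_a^2(u)$ determines how many vertices of that class precede $u$, because the class is a clique. The colours $\lambda_a^2$ are therefore pairwise distinct.

Each $\lambda_a^3(u)$ lists the neighbours of $u$ by these colours, and $\lambda_a^4(a)$ contains all the lists. This last colour is the unique root-marked entry of the multiset in $\lambda^4(a)$. Any graph of the same order with a vertex of colour $\lambda^4(a)$ is thus isomorphic to $Z$. Hence BTC-$\delta$ computes the indicator of being isomorphic to $Z$ in four iterations. ∎

**Proof of Lemma 4.8.** Let $H$ be the graph induced by the neighbours of $v$, and let $m_v$ be its number of triangles. Let $W_v$ count the walks $(a,b,c,d)$ in $H$ with $a\ne c$ and $b\ne d$. Let $I_v$ count those with $a\prec b\prec c\prec d$.

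Both numbers are sums, over the ordered middle edge $(b,c)$, of products of neighbour counts at $b$ and $c$. They are therefore determined by $\lambda_v^3(v)$, and hence by $\lambda^3(v)$.

Exactly $6m_v$ of the walks have $a=d$, and these are never increasing. The others have four distinct vertices. BFS visits $V(H)$ in uniformly random order, so each of them is increasing with probability $1/24$. Thus $\mathbb E[W_v/24-I_v]=m_v/4$. Summing over $v$ gives the number of 4-cliques. ∎

**Proof of Corollary 4.9.** The only quotient of a clique is itself. All its vertices are central, and it has a feedback vertex exactly when $k\le3$.

The cycle $C_k$ is its own quotient and has radius $\lfloor k/2\rfloor$, so $k\le2\delta+1$ is necessary for both searches. Under this condition, every quotient has diameter at most $\delta$, so all vertices of its blocks are central. This settles DFS. For BFS, it remains to decide when all these blocks have feedback vertices.

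Doubling a perfect matching of $K_4$, or a spanning star, gives an Eulerian multigraph with eight or nine edges, respectively. Traversing an edge back and forth adds two steps. Hence $K_4$ is a quotient of $C_k$ for every $k\ge8$.

Let $k\le7$, and suppose that a block $B$ of a quotient has no feedback vertex. A 2-connected graph with at most $|V(B)|+1$ edges is a cycle or consists of three internally disjoint paths with common ends, and both have feedback vertices. So $|V(B)|+2\le|E(B)|\le7$. Thus $B$ is $K_4$, or has five vertices and seven edges.

The steps of $C_k$ that map into $B$ form a closed walk of length at most seven covering $E(B)$. This is impossible for $K_4$, whose four odd degrees force at least eight steps. In the other case $B$ is Eulerian with degree sum $14$, so it has a vertex of degree four. Deleting that vertex leaves a connected graph with four vertices and three edges, which is a tree. This contradiction completes the proof. ∎
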